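# Sub-sampling Bandit Exploration to Second Order: the Regret of RB-SDA up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry, Kaufmann and Maillard showed that the Random Block Sub-sampling Duelling Algorithm (RB-SDA) matches the Lai–Robbins bound up to $o(\log T)$ for Gaussian, Bernoulli and Poisson arms, without knowing which family it faces. We determine this remainder. The algorithm selects a sub-optimal arm $k$
$$\frac{\log T-\frac12\log\log T}{\mathrm{kl}(\mu_k,\mu_1)}+O(1)$$
times in expectation. This follows from a non-parametric theorem that compares the number of selections, in $L^1$, with a first-passage time of a random walk. The theorem needs a weaker balance condition than the original analysis and yields a central limit theorem. It also shows how to improve the sampler. Disjoint blocks turn the coefficient $\frac12$ into $\frac32$. More widely spaced blocks bring the regret below the Lai–Robbins term by any prescribed $o(\log T)$ amount. With a little forced exploration, these results hold simultaneously in all one-parameter exponential families.

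## 1 Introduction

In a $K$-armed bandit, a learner repeatedly selects one of $K$ unknown distributions $\nu_1,\dots,\nu_K$, with means $\mu_1,\dots,\mu_K$, and collects a draw from it. Suppose that $\mu_1$ is the largest mean, and let $A_t$ be the $t$-th selection. Performance is measured by the regret
$$\mathcal R_T=\mathbb E\sum_{t=1}^T(\mu_1-\mu_{A_t}).$$
In a one-parameter exponential family with divergence $\mathrm{kl}$, Lai and Robbins [2] proved that every uniformly efficient algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge c_{\rm LR}:=\sum_{k:\mu_k<\mu_1}\frac{\mu_1-\mu_k}{\mathrm{kl}(\mu_k,\mu_1)}.\tag{1}$$

Sub-sampling, which originates in BESA [3], makes it possible to attain (1) without knowing the family. Chan [4] proved this for SSMC, which uses forced exploration. Baudry, Kaufmann and Maillard [1] introduced RB-SDA, which does not. Under a concentration condition and a balance condition, their main theorem bounds the expected number of selections of arm $k$ by
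$$\frac{1+\varepsilon}{I_1(\mu_k)}\log T+o(\log T),\tag{2}$$
where $I_1$ is a rate function of the optimal arm. (Their Theorem 3.1 prints $I_k(\mu_1)$; their proof and corollary use $I_1(\mu_k)$.) Baudry, Russac and Cappé [5] later analysed last-block sampling with forced exploration, replacing the $o(\log T)$ by a constant depending on $\varepsilon$. All of these results identify only the leading term.

Finer bounds exist for algorithms that are given the model. For rewards in $[0,1]$, IMED [6] has a negative second term of order $\log\log T$. With a known horizon, KL-UCB-Switch [7] selects arm $k$ at most $(\log T-\log\log T)/\mathcal K_{\inf}+O(1)$ times in expectation, where $\mathcal K_{\inf}=\mathrm{kl}(\mu_k,\mu_1)$ for Bernoulli arms.

In this paper we replace (2) by a two-sided estimate, Theorem 3.1. It has three consequences.

* Under the hypotheses of [1], apart from a degenerate case, the numerator in (2) improves to $\log T-(\frac12-o(1))\log\log T$, with no further remainder (Corollary 3.3).
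* For the three families treated in [1], and others, we find the regret of RB-SDA up to an additive constant. A variant with disjoint blocks has numerator $\log T-\frac32\log\log T$ (Corollary 3.4). On Bernoulli arms this improves on the bound of [7], although the algorithm knows neither the model nor the horizon.
* For every $h(T)=o(\log T)$, a single sub-sampling algorithm eventually has $\mathcal R_T\le c_{\rm LR}\log T-h(T)$ in all exponential families (Corollary 3.5). By (1), the condition on $h$ cannot be relaxed.

Two earlier ideas guide the analysis. Fan and Glynn [9] obtained central limit theorems for Thompson Sampling and UCB by relating the number of selections to a random walk. We need a comparison of this kind that is accurate to $O(1)$ in expectation. The coefficient $\frac12$ comes from the Bahadur–Rao prefactor [11], as in the refined Erdős–Rényi law of Deheuvels, Devroye and Lynch [10]. In our setting the block length and the threshold are both random.

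Section 2 describes the algorithms and Section 3 states the results. Section 4 derives them from lemmas that are proved in the appendices.

## 2 Sub-sampling Duelling Algorithms with Spaced Blocks

Let $(Y_{a,i})_{i\ge1}$ be the i.i.d. rewards of arm $a$, independent across arms. Put $S_{a,n}=\sum_{i\le n}Y_{a,i}$ and $F_{a,n}(x)=\mathbb P(S_{a,n}\le x)$. The set $\mathcal S$ of sub-optimal arms is assumed non-empty.

**Rounds and duels.** The algorithm has two non-decreasing parameters:

* a *stride* $d(n)\in\{1,2,\dots\}$ with $\log d(n)=o(n)$;
* a *forced exploration level* $f(r)\ge0$ with $f(r)=o(\log r)$.

A block $\{u+1,\dots,u+n\}$ is *admissible* if $u\ge 0$ is a multiple of $d(n)$.

Round 1 selects every arm. Let $N_a(r)$ count the selections of arm $a$ in the first $r$ rounds. The *leader* $\ell(r)$ maximizes $N_a(r)$. Ties go to the largest empirical mean, and remaining ties are broken arbitrarily. Note that $N_{\ell(r)}(r)\ge r/K$.

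After round $r$, each arm $k\ne\ell(r)$ duels the leader. With $n=N_k(r)$, we draw an admissible block of length $n$ uniformly from the leader's history, using fresh randomness. Arm $k$ wins if $S_{k,n}$ is at least the sum of the leader's rewards in that block. Round $r+1$ selects every $k\neq\ell(r)$ that wins or has $N_k(r)<f(r)$. If there is no such arm, it selects the leader.

Let $\widetilde N_k(T)$ be the number of times $k$ appears among the first $T$ selections. Then
$$\mathcal R_T=\sum_{k\in\mathcal S}(\mu_1-\mu_k)\,\mathbb E\widetilde N_k(T),\qquad N_k(\lfloor T/K\rfloor)\le\widetilde N_k(T)\le N_k(T).\tag{3}$$

**Particular instances.** RB-SDA is the case $d\equiv1$, $f\equiv0$. The stride $d(n)=n$ cuts the history into disjoint blocks. Every stride gives an independent sampler in the sense of [1].

We give tied duels to the challenger, in agreement with the balance function of [1] and with [5]. Under the strict inequality printed in [1], a Bernoulli arm whose first reward is $0$ could never win. We also allow $u=0$, which is needed when the two histories have equal length.

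**Links with existing algorithms.** The stride plays a role similar to the division of time by a power of the number of selections in Lai's index [12] and in KL-UCB+ [13].

Our proofs use only two properties of a duel. A win requires an admissible block with sum at most $S_{k,n}$, and the conditional probability of a win is at least the proportion of such blocks. The results therefore also hold with the duel of SSMC [4], which takes the block of smallest sum.

## 3 Second-Order Regret Bounds

The balance function of [3, 1] is
$$\alpha_a(M,j)=\mathbb E\big[(1-F_{a,j}(S_{1,j}))^M\big].$$
It enters our bounds through a single sum.

**Definition.** The *balance cost* is
$$B(T)=\sum_{a\in\mathcal S}\ \sum_{M=1}^T\ \sum_{j\ge\max(1,f(M))}(j+d(j))\,\alpha_a(M,j).$$

Let $\Lambda(\lambda)=\log\mathbb Ee^{-\lambda Y_{1,1}}$ and $I_1(x)=\sup_{\lambda\ge0}\{-\lambda x-\Lambda(\lambda)\}$. Under conditions 1 and 2 below, the function $-\lambda\mu_k-\Lambda(\lambda)$ is upper semicontinuous, strictly concave where finite, increasing at $0$, and tends to $-\infty$. It therefore has a unique maximizer $\lambda_k>0$. The random walk
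$$L_{k,n}=-\lambda_kS_{k,n}-n\Lambda(\lambda_k)$$
has drift $I_1(\mu_k)\in(0,\infty)$. Put $G(0)=0$ and $G(n)=\frac12\log n+\log d(n)$, and define
$$\sigma_k(y)=\inf\{n\ge0:L_{k,n}\ge y\},\qquad\tau_k(y)=\inf\{n\ge0:L_{k,n}+G(n)\ge y\}.$$

**Theorem 3.1 (First-passage approximation).** *Let $k\in\mathcal S$, and assume that*

1. *every $\nu_a$ has a finite moment generating function near $0$, and all optimal arms have law $\nu_1$;*
2. *$\mathbb P(Y_{1,1}<\mu_k)>0$.*

*There is a constant $C$, depending on the arms, $d$ and $f$, such that for all $T\ge2$,*
$$\mathbb E\big(N_k(T)-\tau_k(\log T)\big)^+\le C\,(1+B(T)).\tag{4}$$
*With $n_-=\lfloor\log T/(2I_1(\mu_k))\rfloor$ and $n_+=\lceil2\log T/I_1(\mu_k)\rceil$,*
$$\frac{\log T-G(n_+)}{I_1(\mu_k)}-C\le\mathbb E\,\tau_k(\log T)\le\frac{\log T-G(n_-)}{I_1(\mu_k)}+C.\tag{5}$$
*Assume in addition that*

3. *$\Lambda$ is finite near $\lambda_k$, and $\mathbb E[F_{1,1}(Y_{k,1})^{-\zeta}]<\infty$ for some $\zeta>0$.*

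*Then*
$$\mathbb E\big(\tau_k(\log T)-N_k(T)\big)^+\le C\Big(1+B(T)\frac{\log T}T\Big).\tag{6}$$
*The same bounds hold with $\widetilde N_k$ in place of $N_k$.*

The moment assumption in condition 1 is equivalent to the exponential concentration assumed in [1], and $I_1$ is the best possible lower-tail rate function.

Condition 2 excludes only the case where every reward of arm 1 is at least $\mu_k$. In that case the proof still gives (2) whenever $B(T)=o(\log T)$; see the remark in Section 4.

Condition 3 is used only for the lower bound. Without a condition of this kind, one reward below the support of $\nu_1$ could eliminate arm $k$ for good.

The next lemma controls $B$. An *exponential family* means laws $e^{\theta x-\psi(\theta)}\nu_0(dx)$ with $\theta$ interior to the natural parameter space. A *truncated Gaussian* is the law of $0\vee(X\wedge1)$ with $X$ Gaussian. Gaussian and truncated Gaussian arms are taken with a common variance parameter.

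**Lemma 3.2.**

*(a) Let $d\equiv1$ and $f\equiv0$. Assume condition 1 and the balance condition of [1]: for all $a\in\mathcal S$ and $\beta\in(0,1)$,*
$$\sum_{t\le T}\ \sum_{j\le(\log t)^2}\alpha_a\big(\lfloor\beta t/(\log t)^2\rfloor,j\big)=o(\log T).$$
*Then $B(T)=o(\log\log T)$.*

*(b) In an exponential family, conditions 1–3 hold, $I_1(\mu_k)=\mathrm{kl}(\mu_k,\mu_1)$, and $L_{k,n}=\sum_{i\le n}\log\frac{d\nu_k}{d\nu_1}(Y_{k,i})$. For every stride, $B(T)=O(\log T)$. Moreover, $B$ is bounded if the family is Gaussian, if it is integer-valued, or if $f(r)/\log\log r\to\infty$.*

*(c) For truncated Gaussian arms, conditions 1–3 hold and $B$ is bounded for every $d$ and $f$.*

By (4) and (5), the bound (2) needs only $B(T)=o(\log T)$. The original hypotheses give more.

**Corollary 3.3.** *Under the hypotheses of [1, Theorem 3.1] and condition 2, RB-SDA satisfies*
$$\mathbb E N_k(T)\le\frac{\log T-\frac12\log\log T}{I_1(\mu_k)}+o(\log\log T).$$
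*Under condition 3 this is an equality.*

**Corollary 3.4.** *Let $d(n)=\lceil n^\gamma\rceil$ with $\gamma\ge0$, and let the arms belong to an exponential family. If the family is neither Gaussian nor integer-valued, assume that $f(r)/\log\log r\to\infty$. Put $y_T=\log T-(\gamma+\frac12)\log\log T$. Then, for all $k\in\mathcal S$,*
$$\mathbb E\,|N_k(T)-\sigma_k(y_T)|=O(1),\qquad\mathbb EN_k(T)=\frac{y_T}{\mathrm{kl}(\mu_k,\mu_1)}+O(1),$$
*and*
$$\mathcal R_T=c_{\rm LR}\Big(\log T-\big(\gamma+\tfrac12\big)\log\log T\Big)+O(1).$$
*The variables $\big(N_k(T)-\log T/\mathrm{kl}(\mu_k,\mu_1)\big)/\sqrt{\log T}$, $k\in\mathcal S$, converge jointly in law to independent centred Gaussians with variances $\mathrm{Var}(L_{k,1})/\mathrm{kl}(\mu_k,\mu_1)^3$.*

The case $\gamma=0$, $f\equiv0$ covers RB-SDA on Gaussian, Bernoulli and Poisson arms. Here $\sigma_k(y_T)$ is the stopping time of the one-sided sequential likelihood ratio test between the true laws $\nu_k$ and $\nu_1$. RB-SDA reproduces it up to a bounded expected error without computing a likelihood.

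**Corollary 3.5.** *Let $h\ge0$ satisfy $h(T)=o(\log T)$, and let $f(r)=\sqrt{\log r}$. There is a stride, depending only on $h$, such that on every instance of every exponential family with $\mathcal S\neq\emptyset$,*
$$\mathcal R_T\le c_{\rm LR}\log T-h(T)\qquad\text{for all large }T.$$

How large $T$ must be depends on the instance. This is consistent with the lower bound $c_{\rm LR}\log T-O(\log\log T)$ of [8], which assumes a logarithmic guarantee whose constant is uniform over instances.

**Truncated Gaussian arms.** By Lemma 3.2(c), Corollary 3.4 and its proof also apply to these arms without forced exploration, with $I_1(\mu_k)$ in place of $\mathrm{kl}(\mu_k,\mu_1)$. This confirms the logarithmic regret anticipated in [1].

**The balance cost cannot be dropped.** Take $K=2$, $f\equiv0$ and exponentially distributed rewards. If $Y_{1,1}<\min_{i\le M}Y_{2,i}$ and $M<T$, then $N_2(T)>M$. The first event has probability $\alpha_2(M,1)=1/(1+M\mu_1/\mu_2)$. Hence, by (5), (6) and Lemma 4.1(c) below,
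$$\mathbb EN_2(T)\ge\mathbb E\min(N_2(T),n_+)+\sum_{M=n_+}^{T-1}\alpha_2(M,1)\ge\Big(\frac1{\mathrm{kl}(\mu_2,\mu_1)}+\frac{\mu_2}{\mu_1}-o(1)\Big)\log T.$$
So in this example both sides of (4) have order $\log T$.

## 4 Proof of the Main Results

Fix $k\in\mathcal S$ and drop it from $\lambda_k,L_{k,n},\sigma_k,\tau_k$. Write $I=I_1(\mu_k)$, $b=\log T$ and $W_n=L_n+G(n)$. Positive constants $c,C$ depend only on the arms, $d$ and $f$, and may change between occurrences. It suffices to treat large $T$. Conditions 1 and 2 are in force throughout.

The first lemma, proved in Appendix A, concerns the random walk alone.

**Lemma 4.1 (passage times).**

*(a) For all real $y$, $\ \mathbb E(\tau(y)-\tau(y-1))^2\le C$ and $\mathbb E\sum_{n<\tau(y)}e^{W_n-y}\le C$.*

*(b) For all real $y$, $\ \mathbb E\sum_{n\ge\tau(y)}\min(1,e^{y-W_n})\le C$.*

*(c) For large $b$ there is an event $\Omega$, determined by the rewards of arm $k$, with $\mathbb P(\Omega^c)\le Ce^{-cb}$ and $\mathbb E[\sigma(b);\Omega^c]\le C$, on which*
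$$n_-<\sigma(b-G(n_+))\le\tau(b)\le\sigma(b-G(n_-))\le n_+.$$

*(d) For $y\ge0$, $\ 0\le\mathbb E\sigma(y)-y/I\le C$.*

The walk is linked to the duels by the function
$$U_n(x)=n^{-1/2}e^{\lambda x+n\Lambda(\lambda)},\qquad\text{which satisfies}\quad U_n(S_{k,n})=d(n)\,e^{-W_n}.\tag{7}$$
The second lemma, proved in Appendix B, compares $U_n$ with the probability of a low block. It also shows that overlaps between blocks cost only a constant factor.

**Lemma 4.2 (low blocks).** *There is $C_0$ such that, for all $n\ge1$ and $x\in\mathbb R$:*

*(a) $F_{1,n}(x)\le C_0U_n(x)$.*

*(b) Among $M$ fixed distinct blocks of length $n$ of an optimal arm, the number with sum at most $x$ has variance at most $M\min\{2nF_{1,n}(x),\,C_0U_n(x)\}$.*

*(c) Under condition 3, there are $\delta,n_0,c_1,C_1>0$ such that, if $n\ge n_0$ and $|x-n\mu_k|\le\delta n$,*
$$F_{1,n}(x)\ge c_1U_n(x)\exp\big(-C_1(x-n\mu_k)^2/n\big).$$

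The third lemma, proved in Appendix C from condition 1 alone, takes the place of the diversity argument of [1].

**Lemma 4.3 (sub-optimal leaders).** $D(T):=\sum_{r\le T}\mathbb P(\ell(r)\in\mathcal S)\le C(1+B(T))$.

Let $\mathcal L$ be the event that $\ell(r)$ is optimal for at least $T/4$ values of $r\in[T/2,T-1]$. Markov's inequality gives $\mathbb P(\mathcal L^c)\le8D(T)/T$. The last lemma is proved in Appendix D.

**Lemma 4.4 (the challenger does not lag).** *Under condition 3, for large $T$ and $0\le x\le b$,*
$$\mathbb P\big(\mathcal L,\ N_k(T)<\tau(b-x)\big)\le Ce^{-cx}.$$

**Proof of Theorem 3.1.** Since $\tau\le\sigma$, inequality (5) follows from Lemma 4.1(c) and (d).

*Proof of (4).* The variable $(N_k(T)-\tau(b))^+$ counts the $n\ge\tau(b)$ at which arm $k$ passes from $n$ to $n+1$ selections by round $T$. Each such step has one of three causes.

* The leader is sub-optimal. The expected number of these steps is at most $D(T)$.
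* The step is forced, so that $n<f(T)$. For large $T$ we have $f(T)\le n_-$, so this cannot happen on $\Omega$. These steps contribute at most $f(T)\mathbb P(\Omega^c)\le C$.
* Some admissible block of length $n$, among the first $T$ rewards of an optimal arm, has sum at most $S_{k,n}$.

Condition on the rewards of arm $k$. By a union bound, Lemma 4.2(a) and (7), the third event has probability at most
$$\min\Big\{1,\ K\Big(1+\frac T{d(n)}\Big)F_{1,n}(S_{k,n})\Big\}\le KF_{1,n}(S_{k,n})+C\min(1,e^{b-W_n}).$$
The first term has expectation $K\,\mathbb P(S_{1,n}\le S_{k,n})\le Ce^{-cn}$, which is summable. The sum of the second term over $n\ge\tau(b)$ has bounded expectation by Lemma 4.1(b). This proves (4).

*Proof of (6).* The intervals $(\tau(b-i-1),\tau(b-i)]$, for $0\le i\le\lfloor b\rfloor$, partition $(0,\tau(b)]$. Hence
$$(\tau(b)-N_k(T))^+\le\sum_{i=0}^{\lfloor b\rfloor}\big(\tau(b-i)-\tau(b-i-1)\big)\,\mathbf 1\{N_k(T)<\tau(b-i)\}.$$
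By Cauchy–Schwarz and Lemmas 4.1(a) and 4.4, the expectation on $\mathcal L$ is at most $C\sum_ie^{-ci/2}\le C$. On the complement,
$$\mathbb E[\tau(b);\mathcal L^c]\le n_+\mathbb P(\mathcal L^c)+\mathbb E[\sigma(b);\Omega^c]\le C+CbD(T)/T.$$
Lemma 4.3 now gives (6).

Finally, Lemma 4.1(a) gives $\mathbb E[\tau(\log T)-\tau(\log\lfloor T/K\rfloor)]\le C$. Together with (3) and the monotonicity of $B$, this transfers (4) and (6) to $\widetilde N_k$. ∎

**Remark.** If condition 2 fails, every $\lambda>0$ gives a walk with positive drift $-\lambda\mu_k-\Lambda(\lambda)$. Repeat the proof of (4) and (5) for this walk, with $G=\log d$ and with Chernoff's bound in place of Lemma 4.2(a). This gives
$$\mathbb EN_k(T)\le\frac{\log T}{-\lambda\mu_k-\Lambda(\lambda)}+C_\lambda(1+B(T)).$$
When $B(T)=o(\log T)$, taking $\lambda$ large yields (2).

**Proof of Corollaries 3.3 and 3.4.** For $d(n)=\lceil n^\gamma\rceil$, both $G(n_-)$ and $G(n_+)$ equal $(\gamma+\frac12)\log b+O(1)$. The expansions of the expectations then follow from Theorem 3.1, Lemma 3.2 and (3).

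On $\Omega$, both $\tau(b)$ and $\sigma(y_T)$ lie between $\sigma(y_T-C)$ and $\sigma(y_T+C)$. Off $\Omega$, both are at most $\sigma(b)$. Lemma 4.1(c) and (d) therefore give $\mathbb E|\tau(b)-\sigma(y_T)|=O(1)$, which proves the $L^1$ statement.

The central limit theorem for passage times [16, Chapter 3] states that $(\sigma(y)-y/I)/\sqrt y$ converges in law to $\mathcal N(0,\mathrm{Var}(L_1)/I^3)$. The times $\sigma_k$ are independent for different $k$, so the joint limit follows. ∎

**Proof of Corollary 3.5.** For $x\ge1$ let
$$\epsilon(x)=\frac1x+\sup_{\log T\ge x}\frac{h(T)}{\log T},\qquad d(n)=\Big\lceil\max_{1\le i\le n}\exp\Big(i\sqrt{\epsilon(\sqrt i)}\Big)\Big\rceil.$$
Since $\epsilon$ decreases to $0$, $d$ is a stride. For large $T$ we have $G(n_-)\ge n_-\sqrt{\epsilon(b)}$ and $1+h(T)\le b\,\epsilon(b)$. Thus $G(n_-)/(1+h(T))\to\infty$ for each sub-optimal arm. As $B$ is bounded by Lemma 3.2(b), the claim follows from (3), (4) and (5). ∎

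## 5 Conclusion

When the balance cost is bounded, block sub-sampling explores each inferior arm until an explicit random walk crosses a boundary, up to a bounded expected error. This determines the regret of RB-SDA up to a constant and shows that the spacing of the blocks controls the second-order term. Our constants depend on the instance and on the stride, so the results do not say which stride is best at a given horizon. That question, and the corresponding expansions for last-block sampling and sampling without replacement, are not settled here.

## References

[1] D. Baudry, E. Kaufmann, O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. NeurIPS, 2020. arXiv:2010.14323.

[2] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.

[3] A. Baransi, O.-A. Maillard, S. Mannor. Sub-sampling for multi-armed bandits. ECML-PKDD, 2014.

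[4] H. P. Chan. The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.* 48, 2020.

[5] D. Baudry, Y. Russac, O. Cappé. On limited-memory subsampling strategies for bandits. ICML, 2021.

[6] J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR* 16, 2015.

[7] A. Garivier, H. Hadiji, P. Ménard, G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23, 2022.

[8] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44, 2019.

[9] L. Fan, P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

[10] P. Deheuvels, L. Devroye, J. Lynch. Exact convergence rate in the limit theorems of Erdős–Rényi and Shepp. *Ann. Probab.* 14, 1986.

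[11] R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.

[12] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15, 1987.

[13] J. Honda. A note on KL-UCB+ policy for the stochastic bandit. arXiv preprint, 2019.

[14] S. Agrawal, N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013.

[15] G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41, 1970.

[16] A. Gut. *Stopped Random Walks*, 2nd edition. Springer, 2009.

[17] V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

## A Passage Times: Proof of Lemma 4.1

Let $(V_n)$ be a centred random walk whose steps have a finite moment generating function near $0$. Doob's inequality applied to $e^{\pm tV_n}$ gives
$$\mathbb P\Big(\max_{i\le n}|V_i|\ge z\Big)\le2\exp\big(-c\min(z^2/n,\,z)\big).\tag{8}$$

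Since $I>0$, there is $\omega\in(0,1]$ with $q:=\mathbb Ee^{-\omega L_1}<1$. Then
$$\mathbb P(\sigma(y)>n)\le\mathbb P(L_n<y)\le e^{\omega y}q^n,$$
so $\mathbb E\sigma(y)^2\le C(1+y)^2$ for $y\ge0$. Because $G$ is non-decreasing, for every $z$ and $i\ge0$,
$$W_{\tau(z)+i}\ge z+L'_i,\tag{9}$$
where $L'_i=L_{\tau(z)+i}-L_{\tau(z)}$. By the strong Markov property, $L'$ has the same law as $L$.

(a) Apply (9) with $z=y-1$. It shows that $\tau(y)-\tau(y-1)$ is stochastically dominated by $\sigma(1)$, which gives the first bound. It also shows that the expected number of $n$ with $W_n\in[y-1,y)$ is at most $\sum_i\mathbb P(L_i<1)\le C$, uniformly in $y$. Summing over the intervals $[y-i-1,y-i)$, $i\ge0$, with weights $e^{-i}$ gives the second bound.

(b) By (9) with $z=y$, the expectation is at most $\sum_i\mathbb Ee^{-\omega L_i}=1/(1-q)$.

(c) Let $\Omega=\{\max_{n\le n_+}|L_n-nI|<b/4\}$. The two bounds on $\Omega^c$ follow from (8) and Cauchy–Schwarz. On $\Omega$ we have $n_-<\sigma(3b/4)$ and $\sigma(b)\le n_+$. For large $b$ we also have $G(n_+)\le b/4$, which gives the two outer inequalities.

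Since $\tau(b)\le\sigma(b)\le n_+$, we get $L_{\tau(b)}\ge b-G(n_+)$. This is the second inequality. At the time $n=\sigma(b-G(n_-))$, which exceeds $n_-$, we have $W_n\ge b$. This is the third.

(d) Lorden's inequality [15] bounds the expected overshoot above any level $y\ge 0$ by $\mathbb E[(L_1^+)^2]/I$. Wald's identity then gives the claim. ∎

## B Low Blocks: Proof of Lemma 4.2

Let $\mathbb P_t$ be the law under which the rewards of arm 1 are i.i.d. with distribution $e^{-tx-\Lambda(t)}\nu_1(dx)$. Then
$$F_{1,n}(x)=e^{tx+n\Lambda(t)}\,\mathbb E_t\big[e^{-t(x-S_{1,n})};\ S_{1,n}\le x\big].\tag{10}$$

(a) By condition 2, $\nu_1$ is not a point mass. The Kolmogorov–Rogozin inequality [17, Chapter 2] states that a sum of $n$ i.i.d. non-degenerate variables falls in any given unit interval with probability at most $C/\sqrt n$. For $t=\lambda$, the expectation in (10) is therefore at most $Cn^{-1/2}\sum_{i\ge0}e^{-\lambda i}$.

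(b) Disjoint blocks are independent, and each block meets at most $2n-1$ blocks, itself included. This gives the first bound.

For the second, take two blocks shifted by $h\in[1,n-1]$. Let $V$ be the sum over their intersection, and let $X,X'$ be the sums over the two remaining parts. If both block sums are at most $x$, then $V\le x-(X+X')/2$. By independence and (a), this has probability at most
$$C\,\mathbb E\,U_{n-h}\Big(x-\frac{X+X'}2\Big)=C\,U_n(x)\sqrt{\frac n{n-h}}\ e^{-h(\Lambda(\lambda)-2\Lambda(\lambda/2))}.$$
Here $n/(n-h)\le1+h$, and $\Lambda(\lambda)>2\Lambda(\lambda/2)$ by strict convexity. The sum over $h$ is thus at most $CU_n(x)$. Adding the diagonal terms and enlarging $C_0$ proves (b).

(c) Condition 3 gives $\Lambda'(\lambda)=-\mu_k$ and $\Lambda''(\lambda)>0$. So, for small $\delta$, there is $t$ with
$$\Lambda'(t)=-x/n,\qquad |t-\lambda|\le C_1|x/n-\mu_k|.$$
These $t$ lie in a fixed compact subset of $(0,\infty)$ interior to the domain of $\Lambda$. Under $\mathbb P_t$ the sum $S_{1,n}$ has mean $x$. The variance of one reward is bounded above and below, and its third absolute moment is bounded, uniformly in $t$.

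The Berry–Esseen theorem gives $\mathbb P_t(x-z\le S_{1,n}\le x)\ge(cz-C)/\sqrt n$ for $0\le z\le\sqrt n$. Fix $z$ with $cz-C\ge1$ and take $n_0\ge z^2$. Then (10) yields
$$F_{1,n}(x)\ge c_1n^{-1/2}e^{tx+n\Lambda(t)}.$$
By convexity, $\Lambda(t)\ge\Lambda(\lambda)-\mu_k(t-\lambda)$. Hence
$$tx+n\Lambda(t)\ge\lambda x+n\Lambda(\lambda)+(t-\lambda)(x-n\mu_k)\ge\lambda x+n\Lambda(\lambda)-C_1\frac{(x-n\mu_k)^2}n.\qquad∎$$

## C Sub-optimal Leaders: Proof of Lemma 4.3

Fix $\bar\mu$ strictly between $\mu_1$ and the largest sub-optimal mean, and let $n_r=\lceil A\log r\rceil$. Let $E_r$ be the following event: among the first $r$ rewards of each arm, every block of length at least $n_r$ has mean above $\bar\mu$ if the arm is optimal, and below $\bar\mu$ otherwise. By Chernoff's bound we can fix $A$ so that $\sum_r\mathbb P(E_r^c)<\infty$.

For $a\in\mathcal S$ and $j\ge1$, put
$$\Theta_{a,j}=\#\{s\le T:\ \ell(s)=a,\ N_1(s)=j\}.$$

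**Step 1: a sub-optimal leader implies a long wait for arm 1.** Let $\rho=\lfloor r/(4K)\rfloor$, with $r\le T$ large enough that $\rho/K>\max(n_r,f(r))+1$. We claim that on $E_r\cap\{\ell(r)\in\mathcal S\}$,
$$\sum_{a\in\mathcal S}\sum_{j<n_r}\Theta_{a,j}\ge\rho.\tag{11}$$

Suppose that $\ell(s)$ is optimal for some $s\in[\rho,r-1]$. Its count is at least $\rho/K$. On $E_r$, a sub-optimal arm selected in round $s+1$ had count below $\max(n_r,f(r))$, so its new count is below $\rho/K$. The largest count after round $s+1$ is therefore still attained by an optimal arm. On $E_r$ the tie-breaking rule favours optimal arms, so $\ell(s+1)$ is optimal. By induction $\ell(r)$ is optimal, a contradiction. Hence $\ell(s)\in\mathcal S$ for all $s\in[\rho,r]$.

Suppose next that $N_1(2\rho)\ge n_r$. Then, in each of the rounds $2\rho+1,\dots,r$, arm 1 is selected as a winning challenger and the leader is not selected. If the largest count increases in such a round, the set of arms attaining it strictly shrinks. This cannot happen $K$ times in a row.

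Thus $\max_aN_a-N_1$ decreases by at least one every $K$ rounds. It starts below $2\rho$, and there are $r-2\rho\ge2K\rho$ rounds, so it becomes negative. This is impossible. Therefore $N_1(2\rho)<n_r$, and the rounds $s\in[\rho,2\rho]$ prove (11).

**Step 2: summing over $r$.** Let
$$X=\sum_{a\in\mathcal S}\sum_{j\ge1}\big(\Theta_{a,j}-\lceil e^{j/(2A)}\rceil\big)^+.$$
For large $r$, the subtracted terms with $j<n_r$ total at most $Kn_r(\sqrt r+1)\le\rho/2$. So (11) implies $X\ge\rho/2$, and hence $r\le8KX+4K$. It follows that
$$D(T)\le C+8K\,\mathbb EX,\qquad\mathbb EX=\sum_{a\in\mathcal S}\sum_{t\ge1}\ \sum_{j\le2A\log t}\mathbb P(\Theta_{a,j}>t).\tag{12}$$

**Step 3: the tail of $\Theta_{a,j}$.** Let $s_1<s_2<\dots$ be the rounds counted by $\Theta_{a,j}$, so that $s_i\ge i$. If $\Theta_{a,j}>t$, then $t<T$ and arm 1 is not selected in any of the rounds $s_1+1,\dots,s_t+1$. It thus loses the corresponding $t$ duels, and $j\ge f(s_t)\ge f(t)$.

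Put $p=F_{a,j}(S_{1,j})$, $w=j+d(j)$ and $g=d(j)\lceil j/d(j)\rceil$, so that $j\le g\le w$. The blocks $\{(i-1)g+1,\dots,(i-1)g+j\}$, $i\ge1$, are admissible and disjoint. Let $Z_i$ indicate that the $i$-th of them, for arm $a$, has sum at most $S_{1,j}$. Given $S_{1,j}$, the $Z_i$ are i.i.d. Bernoulli$(p)$.

A history of length $m\ge j$ contains $h=\lfloor(m-j)/g\rfloor+1\ge m/(2w)$ of these blocks. It contains at most $hg/d(j)\le hw$ admissible blocks in all. At a round $s_i$ with $i\ge t/2$ we have $m\ge t/(2K)$, and so $h\ge h_0:=t/(4Kw)$.

Given $S_{1,j}$, the process $\exp\big((1-e^{-1})ph-\sum_{i\le h}Z_i\big)$ is a supermartingale in $h$. Since $\frac12-e^{-1}>\frac18$, Ville's inequality gives
$$\mathbb P\Big(\exists h\ge h_0:\ \sum_{i\le h}Z_i\le\frac{hp}2\ \Big|\ S_{1,j}\Big)\le e^{-ph_0/8}.$$
Outside this event, given all rewards and the past, arm 1 wins each duel with index $i\ge t/2$ with probability at least $p/(2w)$. The probability that it loses all those with $t/2\le i\le t$ is at most $e^{-pt/(4w)}$. Therefore
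$$\mathbb P(\Theta_{a,j}>t)\le2\,\mathbb E\,e^{-pt/(32Kw)}.$$

Set $M=\lfloor t/(64Kw)\rfloor$. We have $e^{-2p}\le1-p$ for $p\le\frac12$, and $e^{-2Mp}\le e^{-M}$ otherwise. Using the trivial bound when $M=0$, we obtain
$$\mathbb P(\Theta_{a,j}>t)\le2\alpha_a(M,j)\mathbf 1\{M\ge1\}+2e^{-M}.$$

For $j\le2A\log t$ we have $w=t^{o(1)}$ uniformly, so the terms $e^{-M}$ have a finite sum in (12). For fixed $j$, each value of $M$ arises from at most $64Kw$ values of $t$. Only those $t$ with $t<T$ and $j\ge f(t)$ contribute, and for them $M\le T$ and $j\ge f(M)$. Hence $\mathbb EX\le C+128K\,B(T)$. ∎

## D The Challenger Does Not Lag: Proof of Lemma 4.4

Let $\eta=\tau(b-x)$ and
$$p_n=F_{1,n}(S_{k,n}),\qquad v_n=\min\{2np_n,\ C_0U_n(S_{k,n})\},\qquad H=\sum_{1\le n<\eta}\frac{d(n)v_n}{p_n^2}.$$
These variables are measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by the rewards of arm $k$. By Lemma 4.2(a), $v_n\ge p_n$. By independence and condition 3,
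$$p_n\ge\prod_{i\le n}F_{1,1}(Y_{k,i})>0\quad\text{almost surely}.\tag{13}$$

**Step 1: a conditional bound.** We show that on $\Omega$, where $\eta\le n_+$,
$$\mathbb P\big(\mathcal L,\ N_k(T)<\eta\mid\mathcal F_k\big)\le CH/T.\tag{14}$$

Let $M_n$ be the number of admissible blocks of length $n$ in $\{1,\dots,\lfloor T/(2K)\rfloor\}$. For large $T$ and $n\le n_+$, we have $M_n\ge T/(4Kd(n))$, while $\{1,\dots,T\}$ contains at most $2T/d(n)$ admissible blocks.

Call a pair $(o,n)$, with $o$ an optimal arm and $1\le n<\eta$, *deficient* if fewer than $M_np_n/2$ of these $M_n$ blocks of arm $o$ have sum at most $S_{k,n}$. By Chebyshev's inequality and Lemma 4.2(b), the conditional probability that some pair is deficient is at most
$$K\sum_{1\le n<\eta}\frac{4v_n}{M_np_n^2}\le\frac{16K^2H}T.$$

Now condition on all rewards, and suppose that no pair is deficient. Consider a duel of arm $k$ against an optimal leader after a round $r\in[T/2,T-1]$, with $N_k(r)=n<\eta$. The leader's history has length between $T/(2K)$ and $T$. So, given the past, arm $k$ wins with probability at least
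$$\frac{M_np_n/2}{2T/d(n)}\ge\frac{p_n}{16K}.$$
A win increases $N_k$, so the expected number of such duels with count $n$ is at most $16K/p_n$.

On $\mathcal L\cap\{N_k(T)<\eta\}$ there are at least $T/4$ such duels in total. By Markov's inequality, this has conditional probability at most $(64K/T)\sum_{1\le n<\eta}1/p_n\le64KH/T$. This proves (14).

**Step 2: the terms of $H$ with small $n$.** Choose $\varepsilon>0$ such that $\big(\mathbb E[F_{1,1}(Y_{k,1})^{-\zeta}]\big)^\varepsilon\le e^{\zeta/8}$. By Markov's inequality, the event
$$\Omega_1=\Big\{\prod_{i\le\varepsilon b}F_{1,1}(Y_{k,i})\ge T^{-1/4}\Big\}$$
fails with probability at most $e^{-\zeta b/8}$. On $\Omega_1$, by (13), the terms with $n\le\varepsilon b$ contribute at most
$$\sum_{n\le\varepsilon b}2n\,d(n)\,T^{1/4}\le T^{1/2}\le Te^{-x/2}$$
for large $T$.

**Step 3: the remaining terms.** Fix $\kappa>0$ with $\kappa\le\delta\varepsilon$ and $C_1\kappa^2/\varepsilon\le\frac14$. By (8), and since $x\le b$, the event
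$$\Omega_2=\Big\{\max_{n\le n_+}|S_{k,n}-n\mu_k|\le\kappa\sqrt{bx}\Big\}$$
fails with probability at most $2e^{-cx}$. On $\Omega_2$, for large $T$, Lemma 4.2(c) applies to all $n\in(\varepsilon b,n_+]$ and gives $p_n\ge c_1U_n(S_{k,n})e^{-x/4}$. By (7),
$$\frac{d(n)v_n}{p_n^2}\le Ce^{W_n+x/2}=CTe^{-x/2}e^{W_n-(b-x)}.$$

**Conclusion.** The event $\Omega'=\Omega\cap\Omega_1\cap\Omega_2$ belongs to $\mathcal F_k$ and fails with probability at most $Ce^{-cx}$. By Steps 2 and 3 and Lemma 4.1(a),
$$\mathbb E[H/T;\ \Omega']\le e^{-x/2}\Big(1+C\,\mathbb E\sum_{n<\tau(b-x)}e^{W_n-(b-x)}\Big)\le Ce^{-x/2}.$$
Integrating (14) over $\Omega'$ proves the lemma. ∎

## E Analysis of the Balance Cost: Proof of Lemma 3.2

Fix $a\in\mathcal S$. Under condition 1,
$$\alpha_a(M,j)\le\alpha_a(1,j)=\mathbb P(S_{a,j}>S_{1,j})\le2e^{-cj}\qquad(M\ge1).\tag{15}$$

### E.1 The original balance condition

By (15), for $A'$ large enough the terms with $j>A'\log M$ contribute $O(1)$ to $B(T)$. Let $u(M)=\sum_{j\le A'\log M}\alpha_a(M,j)$. It remains to show that $\sum_{M\le T}u(M)\log M=o(\log\log T)$.

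For large $M$, at least $(\log M)^2$ integers $t$ satisfy $\lfloor t/(2(\log t)^2)\rfloor=M$. All of them lie in $[M,M^2]$ and have $(\log t)^2\ge A'\log M$. The balance condition with $\beta=\frac12$ and horizon $T^2$ therefore gives
$$Q(T):=\sum_{M\le T}u(M)(\log M)^2=o(\log T).$$
The integers $M$ with $2^i\le\log M<2^{i+1}$ contribute at most $2^{-i}Q(e^{2^{i+1}})$ to $\sum u(M)\log M$. This tends to $0$ as $i\to\infty$, and $O(\log\log T)$ values of $i$ cover $3\le M\le T$. Part (a) follows.

### E.2 A reduction to the lower tail

Fix $y\in(\mu_a,\mu_1)$ and write $p=F_{a,j}(S_{1,j})$. The numbers $F_{a,j}(jy)$ are positive and tend to $1$, so they are bounded below by some $p_0\in(0,1)$. Hence
$$\mathbb E[(1-p)^M;\ S_{1,j}>jy]\le(1-p_0)^{M-1}\alpha_a(1,j).$$
By (15), and since $j+d(j)=e^{o(j)}$, these terms contribute $O(1)$ to $B$. We are left with
$$\alpha'(M,j)=\mathbb E[(1-p)^M;\ S_{1,j}\le jy].$$
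Since $\sum_{M\ge1}(1-p)^M\le1/p$, the cost $B$ is bounded, for every $d$ and $f$, as soon as each $a\in\mathcal S$ satisfies
$$\mathbb E[1/p;\ S_{1,j}\le jy]\le Ce^{-cj}.\tag{16}$$
Inverse probabilities are used in a similar way in the analysis of Thompson Sampling [14].

### E.3 Exponential families

Condition 1 is immediate. Condition 2 holds because $\nu_k$ is non-degenerate and equivalent to $\nu_1$. From $\Lambda(\lambda)=\psi(\theta_1-\lambda)-\psi(\theta_1)$ we get $\lambda_k=\theta_1-\theta_k$, which is interior to the domain of $\Lambda$. The stated formulas for $L_{k,n}$ and $I_1(\mu_k)$ follow.

The density $d\nu_k/d\nu_1$ lies in $L^q(\nu_1)$ for some $q>1$. Also, $F_{1,1}(Y_{1,1})$ stochastically dominates a uniform variable, so $\mathbb E[F_{1,1}(Y_{1,1})^{-1/2}]\le2$. Hölder's inequality gives condition 3 with $\zeta=(q-1)/(2q)$.

To bound $B$ we change measure, as in [4, 1]. The density of the law of $S_{1,j}$ with respect to that of $S_{a,j}$ is $e^{\lambda_a(x-jm_a)}$, where
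$$m_a=\frac{\psi(\theta_1)-\psi(\theta_a)}{\theta_1-\theta_a}\in(\mu_a,\mu_1).$$
Take $y\in(\mu_a,m_a)$. Then this density is at most $e^{-cj}$ for $x\le jy$. As $F_{a,j}(S_{a,j})$ dominates a uniform variable, $\alpha'(M,j)\le e^{-cj}/(M+1)$. Consequently
$$B(T)\le C+C\sum_{M\le T}\frac{e^{-cf(M)}}M.$$
This is $O(\log T)$, and it is bounded if $f(r)/\log\log r\to\infty$.

For the other two cases, write the left side of (16) as
$$\int_{(-\infty,jy]}e^{\lambda_a(x-jm_a)}\,\frac{dF_{a,j}(x)}{F_{a,j}(x)}.$$
For integer-valued rewards, the measure $dF_{a,j}/F_{a,j}$ gives each integer mass at most $1$. The integral is then bounded by a geometric sum of size $Ce^{-cj}$.

For Gaussian rewards, the standard normal density and distribution function satisfy $\varphi(z)/\Phi(z)\le1+|z|$. So $dF_{a,j}/F_{a,j}$ has density at most $C(j+|x-jy|)$, and the integral is at most $Cje^{-cj}$. In both cases (16) holds, which proves (b).

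### E.4 Truncated Gaussian arms

The rewards lie in $[0,1]$, $\nu_1(\{0\})>0$ and $\mu_k>0$. Arms with equal means have equal laws. Conditions 1–3 follow.

Define $I_a$ from $\nu_a$ as $I_1$ was defined from $\nu_1$. Both functions are finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous there. We have $I_1>I_a$ on $[0,y]$, by the following three cases.

* At $x=0$, the inequality is equivalent to $\nu_1(\{0\})<\nu_a(\{0\})$.
* For $0<x<\mu_a$, the supremum defining $I_a(x)$ is attained at some $\lambda>0$. Strict stochastic dominance gives $\mathbb Ee^{-\lambda Y_{1,1}}<\mathbb Ee^{-\lambda Y_{a,1}}$.
* For $\mu_a\le x\le y$, we have $I_a(x)=0<I_1(x)$.

By compactness there are $c>0$ and a grid $0=x_0<\dots<x_m=y$ with $I_1(x_{i+1})\ge I_a(x_i)+2c$ for all $i<m$. The event $\{jx_i\le S_{1,j}\le jx_{i+1}\}$ has probability at most $e^{-jI_1(x_{i+1})}$. On this event, Cramér's theorem gives
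$$p\ge F_{a,j}(jx_i)=e^{-jI_a(x_i)-o(j)}.$$
Summing over the grid proves (16), and hence (c). ∎
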